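# $\mathbb R^{k^{1+o(1)}}$ is Large Enough for Top-$k$ Retrieval with Inverse-Polynomial Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

The Robust Minimal Embeddable Dimension (RMED) measures how many coordinates $m$ normalized objects need before any $k$ or fewer of them can be retrieved with score gap $\epsilon$. For $\epsilon\le 1/(2\sqrt k)$, the known lower bound has order $D=k+k\ln(em/k)/\ln(1/(\epsilon\sqrt k))$. The known upper bounds have order $\min\{D^2,\ k\ln(em/k)\}$. We prove the upper bounds $O(D+k^2)$ and $O(4^{\sqrt{\log_2k}}D)$. This determines RMED up to a factor $k^{o(1)}$ at every such margin, and up to a universal constant whenever $D\ge k^2$. In particular, every inverse-polynomial margin is attainable in dimension $k^{1+o(1)}$, independently of $m$. The previous $m$-independent bound was $O(k^2)$.

## 1 Introduction

Wang et al. (2026) showed that dimension $2k$ lets inner-product queries select any $k$ out of $m$ objects, however large $m$ is. The score gaps of their cyclic-polytope witness can be extremely small. They therefore also considered a prescribed gap $\epsilon$. They proved that no gap above order $1/\sqrt k$ is feasible, and they reached this order in dimension $O(k^2\log m)$. We study the range between these two results.

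> Given $m$ objects, answer sets of size at most $k$, and a **required score gap $\epsilon$**, how many dimensions are necessary and sufficient?

Throughout, $1\le k\le m/2$ and $0<\epsilon\le 1/(2\sqrt k)$. We write
$$
h=\ln\frac{em}{k},\qquad R=\frac1{\epsilon\sqrt k}\ge2,\qquad D=k+\frac{kh}{\ln R}.
$$

The strongest earlier results are due to Bangachev et al. (2026). They show that dimension $\Omega(D)$ is necessary and that $\Theta(kh)$ is the right order for constant $R$. For smaller margins they give a construction whose dimension is $O(D^2)$ in our notation. We close this quadratic gap up to a factor subpolynomial in $k$. Our main result, Theorem 4.7, is
$$
\frac D{25}\ \le\ \mathrm{RMED}(m,k,\epsilon)\ \le\ C\min\Big\{D+k^2,\ \ 4^{\sqrt{\log_2k}}\,D\Big\}
$$
for a universal constant $C$. The upper bounds are the new part. They have three consequences.

**Robust MED is $\Theta(D)$ once $D\ge k^2$.** In each dimension $d\ge24k^2$, the best margin is $k^{-1/2}(k/m)^{\Theta(k/d)}$ up to constant factors. The earlier construction gave the exponent $O(k/\sqrt d)$.

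**Inverse-polynomial margins cost $k^{1+o(1)}$ dimensions.** This holds for the margin $(k/m)^\gamma/(2\sqrt k)$, for every fixed $\gamma>0$ and uniformly in $m$.

**Dimension $O(k)$ allows a much larger margin than was known.** For every fixed $n$, it supports the margin $k^{-1/2}(k/m)^{O(k^{1/n})}$. The moment curve guarantees $m^{-O(k)}$.

The earlier polynomial constructions ask one nonnegative function to vanish on the answer set and be large on every other object. We allow the function to be small on $k$ extra objects. Then $k$ independent accidents are needed to spoil a query, which pays for the union bound over all answer sets. A second, inexpensive block of coordinates removes the extra objects.

## 2 Robust Minimal Embeddable Dimension

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B_d$ for the unit ball of $\mathbb R^d$. For $x\in\mathbb R^m$ and $T\subseteq[m]$, the vector $x_T$ agrees with $x$ on $T$ and is zero elsewhere. Implicit constants are universal unless a subscript says otherwise.

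### 2.1 Robust $k$-shattering

**Definition 2.1** (Wang et al., 2026). Vectors $v_1,\dots,v_m\in\mathbb B_d$ are *$\epsilon$-robustly $k$-shattered* if each $S\subseteq[m]$ with $1\le|S|\le k$ has a query $u_S\in\mathbb B_d$ with
$$
\min_{i\in S}\langle u_S,v_i\rangle\ \ge\ \max_{j\notin S}\langle u_S,v_j\rangle+\epsilon .
$$
The least $d$ admitting such vectors is $\mathrm{RMED}(m,k,\epsilon)$. Scoring by cosine similarity or by negative Euclidean distance defines $\mathrm{RMED}_{\cos}$ and $\mathrm{RMED}_{\ell_2}$.

RMED is nondecreasing in $\epsilon$. We use two facts from Wang et al. (2026). Every positive margin requires dimension at least $\min\{2k,m-1\}\ge k$. No dimension supports a margin above
$$
\epsilon_\star(m,k)=\frac{m}{\sqrt{k(m-1)(m-k)}}\le\frac2{\sqrt k}.
$$

### 2.2 A dual criterion

The following standard criterion lets us avoid writing down the queries. Bangachev et al. (2026, Lemma 1) use its homogeneous form.

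**Lemma 2.2.** Let $V$ have columns $v_1,\dots,v_m\in\mathbb B_d$. Suppose that $\|Vx\|\ge\frac\epsilon2\|x\|_1$ for every $x\in\mathbb R^m$ with zero sum and at most $k$ negative entries. Then the columns are $\epsilon$-robustly $k$-shattered.

*Proof.* Fix $S$ and let $Z=\mathrm{conv}\{v_i:i\in S\}-\mathrm{conv}\{v_j:j\notin S\}$. Every point of $Z$ equals $-Vx$ for an admissible $x$ with $\|x\|_1=2$. So the point $z^*\in Z$ of least norm has $\|z^*\|\ge\epsilon$. By convexity, $u_S=z^*/\|z^*\|$ satisfies $\langle u_S,z\rangle\ge\|z^*\|$ on $Z$. Apply this to $z=v_i-v_j$. ∎

## 3 Robust MED: a Construction

Each object vector has two blocks. The *filter* narrows the universe to at most $2k$ candidates. The *verifier* distinguishes among them.

### 3.1 Verifiers

**Definition 3.1.** A matrix $B$ with $m$ columns is an *$(s,\sigma)$-verifier* if $\sigma\|z\|\le\|Bz\|\le\|z\|$ for every $z$ with at most $s$ nonzero entries.

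This is a restricted isometry condition in which $\sigma$ may be tiny. The columns of a verifier lie in the unit ball.

**Lemma 3.2** (Gaussian verifiers).

(a) There is a $(17k,3/4)$-verifier with $O(kh)$ rows.

(b) For every $\lambda\ge1$, there is a $(4k,e^{-16\lambda})$-verifier with at most $9k+kh/\lambda$ rows.

*Proof.* See Appendix A.1. ∎

The next estimate is the block decomposition of Candès, Romberg and Tao (2006).

**Lemma 3.3.** Let $t,r$ be positive integers, let $B$ be a $(t+r,\sigma)$-verifier, and let $|T|\le t$. Then every $x\in\mathbb R^m$ satisfies
$$
\sigma\|x_T\|_1\le\sqrt t\,\|Bx\|+\sqrt{t/r}\;\|x_{T^c}\|_1 .
$$

*Proof.* Sort $T^c$ by decreasing $|x_i|$ and cut it into blocks $T_1,T_2,\dots$ of size $r$, the last possibly shorter. Then $\|x_{T_{j+1}}\|\le\|x_{T_j}\|_1/\sqrt r$, so
$$
\sigma\|x_T\|\le\|Bx_{T\cup T_1}\|\le\|Bx\|+\sum_{j\ge2}\|x_{T_j}\|\le\|Bx\|+\frac{\|x_{T^c}\|_1}{\sqrt r}.
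$$
Finally, $\|x_T\|_1\le\sqrt t\,\|x_T\|$. ∎

### 3.2 Filters

When $\sigma$ is small, Lemma 3.3 is useful only if something else controls $\|x_{T^c}\|_1$. The filter does this.

**Definition 3.4.** Let $\theta>0$. A matrix $A$ with columns $a_1,\dots,a_m$ in the unit ball is a *$\theta$-filter* if each $k$-set $S$ has a vector $u$ in the unit ball such that

1. $\langle u,a_i\rangle\ge0$ for all $i$, with equality for all $i\in S$;
2. $\langle u,a_i\rangle<\theta$ for at most $2k$ indices $i$.

**Proposition 3.5** (Filter plus verifier). Let $0<\delta\le1$ and $\lambda\ge1$. If there is a $(\delta/\sqrt k)$-filter with $d_0$ rows, then
$$
\mathrm{RMED}\Big(m,k,\frac{\delta e^{-16\lambda}}{2\sqrt k}\Big)\le d_0+9k+\frac{kh}\lambda .
$$

*Proof.* Let $A$ be the filter. Let $B$ be the verifier of Lemma 3.2(b), with $\sigma=e^{-16\lambda}$. Set
$$
V=\frac1{\sqrt2}\begin{pmatrix}A\\B\end{pmatrix}.
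$$
Its columns lie in the unit ball.

Let $x$ have at most $k$ negative entries, and choose a $k$-set $S$ containing their indices. Let $u$ be the filter vector of $S$, and put $T=\{i:\langle u,a_i\rangle<\delta/\sqrt k\}$. Then $S\subseteq T$ and $|T|\le2k$. Every product $x_i\langle u,a_i\rangle$ is nonnegative, because the second factor vanishes wherever the first is negative. Hence
$$
\|Ax\|\ge\sum_ix_i\langle u,a_i\rangle\ge\frac\delta{\sqrt k}\,\|x_{T^c}\|_1 .
$$
Apply Lemma 3.3 with $t=r=2k$, then the last display, then Cauchy–Schwarz:
$$
\sigma\|x\|_1\le\sqrt{2k}\,\|Bx\|+2\|x_{T^c}\|_1\le\frac{\sqrt k}\delta\big(\sqrt2\,\|Bx\|+2\|Ax\|\big)\le\frac{\sqrt{12k}}\delta\,\|Vx\| .
$$
Thus $\|Vx\|\ge\frac{\sigma\delta}{4\sqrt k}\|x\|_1$, and Lemma 2.2 applies. ∎

### 3.3 Filters from random features

**Definition 3.6.** A *$(w,\theta,b)$-feature map* consists of a probability space $(\Omega,\mu)$, a measurable map $\phi:\Omega\to\mathbb B_w$, and a measurable rule assigning a vector $u\in\mathbb B_w$ to each $(\omega_1,\dots,\omega_k)\in\Omega^k$. For every tuple, the function $F=\langle u,\phi(\cdot)\rangle$ must satisfy
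$$
F\ge0,\qquad F(\omega_1)=\dots=F(\omega_k)=0,\qquad \mu\{F<\theta\}\le e^{-b}.
$$

The definition does not involve $m$, and $F$ may have many zeros besides the prescribed ones.

**Theorem 3.7.** Suppose there is a $(w,\delta/\sqrt k,b)$-feature map with $0<\delta\le1$ and $b\ge3$. Then for every $\lambda\ge1$,
$$
\mathrm{RMED}\Big(m,k,\frac{\delta e^{-18\lambda}}{\sqrt k}\Big)\le w\Big\lceil\frac{9h}b\Big\rceil+9k+\frac{kh}\lambda .
$$

*Proof.* Put $\theta=\delta/\sqrt k$ and $L=\lceil9h/b\rceil$. Draw independent labels $\omega_{il}\sim\mu$ for $i\in[m]$ and $l\in[L]$, and set
$$
a_i=L^{-1/2}\big(\phi(\omega_{i1}),\dots,\phi(\omega_{iL})\big)\in\mathbb B_{wL}.
$$

Fix a $k$-set $S$ and condition on the labels of its members. Let $u_l$ and $F_l$ be the vector and function assigned to $(\omega_{il})_{i\in S}$. Put $u=L^{-1/2}(u_1,\dots,u_L)\in\mathbb B_{wL}$. The score
$$
\langle u,a_j\rangle=\frac1L\sum_{l=1}^LF_l(\omega_{jl})
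$$
is nonnegative for all $j$ and zero for $j\in S$.

Call $j\notin S$ a *false candidate* if its score is below $\theta/2$. This requires $F_l(\omega_{jl})<\theta$ for more than half of the indices $l$. Its conditional probability is therefore at most
$$
2^Le^{-bL/2}\le e^{-bL/4},
$$
where we used $b\ge3>4\ln2$.

These events are conditionally independent for different $j$. So $S$ has $k$ or more false candidates with probability at most $\binom mke^{-bLk/4}$. Since $\binom mk\le e^{kh}$, the probability that this happens for some $S$ is at most
$$
e^{2kh-bLk/4}\le e^{-kh/4}<1 .
$$
Some choice of labels therefore gives a $(\theta/2)$-filter with $wL$ rows. Proposition 3.5 yields the margin $\delta e^{-16\lambda}/(4\sqrt k)\ge\delta e^{-18\lambda}/\sqrt k$. ∎

## 4 Robust MED: Margin Regimes

### 4.1 Lower bounds

The following bound is Theorem 1.5 of Bangachev et al. (2026), combined with the bound $\mathrm{RMED}\ge k$. Their normalization differs slightly from Definition 2.1, so Appendix A.2 gives the argument in the present setting.

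**Theorem 4.1** (Bangachev et al.). $\mathrm{RMED}(m,k,\epsilon)\ge D/25$.

### 4.2 Upper bounds

We first record the known bound for large margins. Bangachev et al. (2026) observed that bounds of this kind follow from compressed sensing.

**Proposition 4.2.** $\mathrm{RMED}(m,k,1/(2\sqrt k))=O(kh)$.

*Proof.* Take $B$ from Lemma 3.2(a). Let $x$ have zero sum, and suppose that the set $T$ of indices of its negative entries has size at most $k$. Then $\|x_T\|_1=\|x_{T^c}\|_1=\|x\|_1/2$. Lemma 3.3 with $t=k$ and $r=16k$ gives $\|Bx\|\ge\|x\|_1/(4\sqrt k)$. Apply Lemma 2.2. ∎

Our first feature map is the rank-one lift $\omega\mapsto\omega\omega^\top$, which Bangachev et al. also use. They increase the dimension of $\omega$ to improve the margin. We fix that dimension at $2k$ and apply Theorem 3.7.

**Theorem 4.3** (Quadratic features). For every $\lambda\ge1$,
$$
\mathrm{RMED}\big(m,k,e^{-26\lambda}/\sqrt k\big)\le3k^2+9k+10kh/\lambda .
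$$

*Proof.* Let $\mu$ be uniform on the unit sphere of $\mathbb R^{2k}$. The matrix $\phi(\omega)=\omega\omega^\top$ is a unit vector in the space of symmetric matrices with the Frobenius inner product. This space has dimension $w=k(2k+1)\le3k^2$.

Given $\omega_1,\dots,\omega_k$, let $\Pi$ be the orthogonal projection onto a $k$-dimensional subspace perpendicular to all of them. Gram–Schmidt makes this choice measurable. Then $u=\Pi/\sqrt k$ has norm one. The function $F(\omega)=\|\Pi\omega\|^2/\sqrt k$ is nonnegative and vanishes at each $\omega_j$.

For $\omega\sim\mu$, the variable $\|\Pi\omega\|^2$ is distributed as $X/(X+Y)$, with $X,Y$ independent $\chi^2_k$ variables. For $0<\delta<1$, Markov's inequality gives
$$
\Pr\Big[\frac X{X+Y}<\delta\Big]\le\mathbb E\exp\Big(\frac Y4-\frac{1-\delta}{4\delta}X\Big)=2^{k/2}\Big(\frac{2\delta}{1+\delta}\Big)^{k/2}\le(4\delta)^{k/2}.
$$
For $\delta=e^{-8\lambda}$, this is at most $e^{-3k\lambda}$. We thus have a $(w,e^{-8\lambda}/\sqrt k,3k\lambda)$-feature map. Theorem 3.7 gives the stated margin in dimension at most
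$$
3k^2\Big(1+\frac{3h}{k\lambda}\Big)+9k+\frac{kh}\lambda .\qquad∎
$$

To go below $k^2$, we need a function space of dimension greater than $k$ whose squares span far fewer than $k^2$ dimensions. Polynomials in a few variables have this property. We also need to know that they are rarely small. Estimates of this type are classical (see, e.g., Lawton, 1983), and we prove the version we need. Let $\mathbb T=\{z\in\mathbb C:|z|=1\}$.

**Lemma 4.4.** Let $Q\in\mathbb C[z_1,\dots,z_n]$ have degree at most $q$ in each variable, where $q\ge1$. Let $c$ be any nonzero coefficient of $Q$. For $z$ uniform on $\mathbb T^n$,
$$
\mathbb E\,|Q(z)|^{-1/(2q)}\le2^n|c|^{-1/(2q)} .
$$

*Proof.* First let $n=1$, and write $Q(z)=a\prod_{j=1}^r(z-\zeta_j)$ with $r\le q$. Expanding the product shows that $|c|\le|a|\prod_j(1+|\zeta_j|)$.

Let $\vartheta_j\in[0,\pi]$ be the angle between $z$ and $\zeta_j$, or between $z$ and $1$ if $\zeta_j=0$. Then $U_j=\vartheta_j/\pi$ is uniform on $[0,1]$, and
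$$
|z-\zeta_j|^2=(1-|\zeta_j|)^2+4|\zeta_j|\sin^2\frac{\vartheta_j}2\ \ge\ (1+|\zeta_j|)^2\sin^2\frac{\vartheta_j}2\ \ge\ (1+|\zeta_j|)^2U_j^2 .
$$
Hence $|Q(z)|\ge|c|\prod_jU_j$. Hölder's inequality, which needs no independence, gives
$$
\mathbb E\prod_{j=1}^rU_j^{-1/(2q)}\le\prod_{j=1}^r\big(\mathbb E\,U_j^{-1/2}\big)^{1/q}=2^{r/q}\le2 .
$$

For $n>1$, view $Q$ as a polynomial in $z_n$. One of its coefficients is a polynomial $Q_1(z_1,\dots,z_{n-1})$ that has $c$ as a coefficient. In particular, $Q_1\neq0$ almost everywhere. Integrating over $z_n$ first gives $\mathbb E|Q|^{-1/(2q)}\le2\,\mathbb E|Q_1|^{-1/(2q)}$. Induction finishes the proof. ∎

**Theorem 4.5** (Trigonometric features). Let $n,q$ be positive integers with $(q+1)^n>k$. For every $\lambda\ge nq$,
$$
\mathrm{RMED}\big(m,k,e^{-38\lambda}/\sqrt k\big)\le(2q+1)^n\Big\lceil\frac{3qh}\lambda\Big\rceil+9k+\frac{kh}\lambda .
$$

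*Proof.* Let $\mu$ be uniform on $\mathbb T^n$. Let $H$ be the space of real-valued trigonometric polynomials with frequencies in $\{-q,\dots,q\}^n$, with the $L^2(\mu)$ inner product. Its real dimension is $w=(2q+1)^n$. By Cauchy–Schwarz and Parseval, $|f(z)|\le\sqrt w\,\|f\|$ for $f\in H$. So the functional $f\mapsto f(z)/\sqrt w$ is represented by a vector $\phi(z)$ in the unit ball of $H$.

Take any $k$ points of $\mathbb T^n$. Since $(q+1)^n>k$, some nonzero complex polynomial $Q$ of degree at most $q$ in each variable vanishes at all of them. Choose it measurably by Gaussian elimination, and normalize it so that $\mathbb E|Q|^2=1$. It has at most $w$ coefficients, whose squared moduli sum to one. Hence $|Q|^2\le w$ on $\mathbb T^n$, and some coefficient $c$ satisfies $|c|^2\ge1/w$.

The function $|Q|^2$ belongs to $H$, and $\mathbb E|Q|^4\le w\,\mathbb E|Q|^2=w$. So $u=|Q|^2/\sqrt w$ lies in the unit ball of $H$. The function
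$$
F(z)=\langle u,\phi(z)\rangle=|Q(z)|^2/w
$$
is nonnegative and vanishes at the given points. By Markov's inequality and Lemma 4.4,
$$
\mu\{F<\theta\}\le(w\theta)^{1/(4q)}\,\mathbb E|Q|^{-1/(2q)}\le2^nw^{1/(2q)}\theta^{1/(4q)}\le e^{2n}\theta^{1/(4q)} .
$$
The last step uses $w\le e^{2qn}$.

For $\theta=e^{-20\lambda}/\sqrt k$, this is at most $e^{2n-5\lambda/q}\le e^{-3\lambda/q}$, because $n\le\lambda/q$. We thus have a $(w,e^{-20\lambda}/\sqrt k,3\lambda/q)$-feature map with $3\lambda/q\ge3$. Apply Theorem 3.7. ∎

Other scoring rules cost one more coordinate. The Euclidean comparison below is the one used by Wang et al. (2026).

**Proposition 4.6.** We have
$$
\mathrm{RMED}(m,k,\epsilon)\le\mathrm{RMED}_{\cos}(m,k,\epsilon)\le\mathrm{RMED}(m,k,\epsilon)+1
$$
and $\mathrm{RMED}_{\ell_2}(m,k,\epsilon/2)\le\mathrm{RMED}(m,k,\epsilon)+1$.

*Proof.* Normalizing a cosine witness gives an inner-product witness. Conversely, replace $v_i$ by $(v_i,\sqrt{1-\|v_i\|^2})$ and $u_S$ by $(u_S/\|u_S\|,0)$. All vectors now have norm one and no gap has decreased, which proves the cosine bound. The squared distances from a query to a selected and an unselected object differ by at least $2\epsilon$. The two distances sum to at most $4$, so they differ by at least $\epsilon/2$. ∎

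### 4.3 Regime summary

**Theorem 4.7** (Main theorem). There is a universal constant $C$ such that, for all $1\le k\le m/2$ and $0<\epsilon\le1/(2\sqrt k)$,
$$
\frac D{25}\le\mathrm{RMED}(m,k,\epsilon)\le C\min\Big\{D+k^2,\ \ 4^{\sqrt{\log_2k}}\,D\Big\},
\qquad D=k+\frac{k\ln(em/k)}{\ln\big(1/(\epsilon\sqrt k)\big)}.
$$

*Proof.* The lower bound is Theorem 4.1.

*First upper bound.* If $\ln R\ge26$, apply Theorem 4.3 with $\lambda=(\ln R)/26$. Otherwise $kh\le26D$, and Proposition 4.2 suffices.

*Second upper bound.* For $k=1$ it follows from the first. For $k\ge2$, put
$$
\xi=\sqrt{\log_2k}\ge1,\qquad n=\lceil\xi\rceil,\qquad q=\lfloor k^{1/n}\rfloor .
$$
Then $(q+1)^n>k$ and $n\le\xi+1\le2^\xi$. Since $k^{1/n}=2^{\xi^2/n}$, we also have $2^{\xi-1}\le k^{1/n}\le2^\xi$. It follows that $nq\le4^\xi$ and
$$
(2q+1)^n\le2^nk\Big(1+\frac1{2k^{1/n}}\Big)^n\le e\,2^nk\le6\cdot2^\xi k .
$$
If $\ln R\ge38\cdot4^\xi$, apply Theorem 4.5 with $\lambda=(\ln R)/38\ge nq$. The resulting dimension is at most
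$$
6\cdot2^\xi k\Big(1+\frac{3\cdot2^\xi h}\lambda\Big)+9k+\frac{kh}\lambda=O(4^\xi D).
$$
Otherwise $kh\le38\cdot4^\xi D$, and Proposition 4.2 suffices. ∎

**Corollary 4.8.** Let $\epsilon_d$ be the largest margin attainable in $\mathbb R^d$.

(a) If $d\ge24k^2$, then
$$
e^{-26}\Big(\frac k{em}\Big)^{520k/d}\le\sqrt k\,\epsilon_d\le4\Big(\frac k{em}\Big)^{k/(25d)} .
$$

(b) For every $\gamma>0$, the margin $(k/m)^\gamma/(2\sqrt k)$ is attainable in dimension $O_\gamma\big(4^{\sqrt{\log_2k}}\,k\big)$.

(c) For every integer $n\ge1$, the margin $k^{-1/2}\big(k/(em)\big)^{114\,nk^{1/n}}$ is attainable in dimension $(3^n+10)k$.

*Proof.* (a) For the lower estimate, use Theorem 4.3 with $\lambda=1+20kh/d$. Both $3k^2+9k$ and $10kh/\lambda$ are then at most $d/2$. For the upper estimate, note that $\epsilon=\epsilon_d/4\le1/(2\sqrt k)$ is attainable in $\mathbb R^d$. Theorem 4.1 gives $\ln R\ge kh/(25d)$ for this margin.

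(b) Here $\ln R=\ln2+\gamma\ln(m/k)\ge\min\{\gamma,\ln2\}\,h$, so $D=O_\gamma(k)$.

(c) Use Theorem 4.5 with $q=\lfloor k^{1/n}\rfloor$ and $\lambda=3nqh$. Then $(2q+1)^n\le3^nk$, $\lceil3qh/\lambda\rceil=1$ and $kh/\lambda\le k$. ∎

The table compares orders of the dimension. The middle row is the intermediate case of large but unrestricted $R$.

| Regime | Lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| $D\ge k^2$ | $D$ | $\min\{D^2,kh\}$ | $D$ |
| any $\epsilon\le1/(2\sqrt k)$ | $D$ | $\min\{D^2,kh\}$ | $k^{o(1)}D$ |
| $\epsilon=(k/m)^\gamma/(2\sqrt k)$, $\gamma$ fixed | $k$ | $\min\{k^2,kh\}$ | $k^{1+o(1)}$ |

## 5 Related Theoretical Works

Weller et al. (2026) proved the packing bound $\ln\binom mk/\ln(1+2/\epsilon)$. Wang et al. (2026) defined RMED and proved the ceiling $\epsilon_\star$ and the $O(k^2\log m)$ upper bound. Their robust witness uses centroid queries. Our queries are unrestricted, so our results do not improve their bound for the centroid-query variant. Exact witnesses in dimension about $2k$ go back to cyclic polytopes and to Alon, Frankl and Rödl (1985).

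Bangachev et al. (2026) is the closest work. With $r=\sqrt{2d}+O(1)$, their Theorem 1.6 attains a margin of order
$$
\frac1{\sqrt k}\cdot\frac{r-k}r\cdot\Big((m-k)\binom mk\Big)^{-2/(r-k)} .
$$
It requires $d>k^2/2$. Solving for $d$ gives the bound $O(D^2)$ quoted above, once $R$ exceeds a constant. They also show that the moment curve has margin at least $(2m)^{-2k}(2k)^{-1/4}$. Their dimension-reduction theorem for general relevance matrices concerns a wider setting than ours.

Kalai and Wigderson (2008) sum squared polynomials over several projections to embed $n$-dimensional manifolds $k$-neighborly in dimension $O(k^2n)$. Our filters are also sums of squares, but they need not isolate the answer set. Producing a short list and then checking it is a familiar strategy in group testing (Indyk, Ngo and Rudra, 2010). Proposition 3.5 carries out both steps with a single inner product. In nonnegative compressed sensing, Zarucha and Jung (2024) study the related problem of robust recovery from $O(k)$ measurements.

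## 6 Conclusion

For every margin $\epsilon\le1/(2\sqrt k)$, the quantity $D$ gives the dimension of robust top-$k$ retrieval up to a factor $k^{o(1)}$. It gives the exact order when $D\ge k^2$, when $k$ is bounded, or, as was already known, when $R$ is bounded. We do not know whether the factor $4^{\sqrt{\log_2k}}$ can be replaced by a constant in the remaining range. In particular, it remains open whether dimension $O(k)$ supports a margin $m^{-O(1)}$ with an exponent independent of $k$.

## A Additional Proofs

### A.1 Proof of Lemma 3.2

We use the following bound (Davidson and Szarek, 2001, Theorem II.13). Consider a $p\times s$ standard Gaussian matrix with $s\le p$, and let $\tau>0$. Its largest singular value exceeds $\sqrt p+\sqrt s+\tau$ with probability at most $e^{-\tau^2/2}$. Its smallest singular value is below $\sqrt p-\sqrt s-\tau$ with at most the same probability.

Let $G$ be a $p\times m$ standard Gaussian matrix. For $k\le s\le m$, it has $\binom ms\le(em/s)^s\le e^{sh}$ submatrices with $s$ columns.

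**(a)** Take $s=\min\{17k,m\}$, $\tau=6\sqrt{kh}$ and $p=\lceil77^2kh\rceil$. Then $\sqrt s+\tau\le11\sqrt{kh}\le\sqrt p/7$. Except with probability $2e^{17kh-18kh}<1$, all singular values of all $s$-column submatrices lie in $[\frac67\sqrt p,\frac87\sqrt p]$. Take $B=7G/(8\sqrt p)$.

**(b)** We use the net argument of Baraniuk et al. (2008), with a small-ball estimate for the lower bound. Put
$$
p=\lceil8k+kh/\lambda\rceil,\qquad s=\min\{4k,m\},\qquad\Lambda=2e^\lambda,\qquad\eta=e^{-13\lambda}.
$$
Then $p\le9k+kh/\lambda$, $s\le p/2$ and $kh\le\lambda p$.

Take $\tau=\sqrt{10kh}$. Except with probability $e^{4kh-5kh}\le1/e$, every $s$-column submatrix has operator norm at most
$$
(2+\sqrt{10\lambda})\sqrt p\le\Lambda\sqrt p .
$$

For each support of size $s$, fix an $\eta/(2\Lambda)$-net of its unit sphere with at most $(1+4\Lambda/\eta)^s\le(5\Lambda/\eta)^{p/2}$ points. For a fixed unit vector $z$, the Chernoff bound for $\chi^2_p$ gives
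$$
\Pr\big[\|Gz\|\le\eta\sqrt p\big]\le(e\eta^2)^{p/2}.
$$
There are at most $e^{4\lambda p}$ supports. So some net point has $\|Gz\|\le\eta\sqrt p$ with probability at most
$$
\big(e^{8\lambda}\cdot5e\Lambda\eta\big)^{p/2}=\big(10e^{1-4\lambda}\big)^{p/2}\le2^{-p/2}\le\frac1{16}.
$$

Fix $G$ outside both exceptional events. Approximating by a net point with the same support shows that every $s$-sparse unit vector $z$ satisfies
$$
\tfrac12\eta\sqrt p\le\|Gz\|\le\Lambda\sqrt p .
$$
Thus $B=G/(\Lambda\sqrt p)$ is a verifier with $\sigma=\eta/(2\Lambda)=e^{-14\lambda}/4\ge e^{-16\lambda}$. ∎

### A.2 Proof of Theorem 4.1

The idea of packing linear combinations of the object vectors is due to Bangachev et al. (2026). Let $v_1,\dots,v_m\in\mathbb B_d$ be a witness, so that $d\ge k$. Let $W$ have columns $(v_i,1)\in\mathbb R^{d+1}$.

We first show that every $x$ with at most $2k$ nonzero entries satisfies
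$$
\|Wx\|\ge\frac\epsilon{2\sqrt2}\,\|x\|_1. \tag{1}
$$
After replacing $x$ by $-x$ if necessary, the set $P=\{i:x_i>0\}$ has size at most $k$. If $P$ is empty, the last coordinate of $Wx$ proves (1). Otherwise, choose $\beta\in[-1,1]$ such that $\langle u_P,v_i\rangle-\beta$ is at least $\epsilon/2$ on $P$ and at most $-\epsilon/2$ off $P$. Then $\langle(u_P,-\beta),Wx\rangle\ge\frac\epsilon2\|x\|_1$ and $\|(u_P,-\beta)\|\le\sqrt2$, which proves (1).

There is a family of at least $(m/(4k))^{k/2}$ subsets of $[m]$, each of size $k$, whose pairwise intersections have size less than $k/2$ (Foucart et al., 2010). For each set $S$ in the family, averaging over signs gives a vector $x^S$ with entries $\pm1$ on $S$, zeros elsewhere, and $\|Wx^S\|\le\sqrt{2k}$.

For distinct sets, $\|x^S-x^{S'}\|_1\ge k$. By (1), the points $Wx^S$ are pairwise at distance at least $\epsilon k/(2\sqrt2)$. Comparing volumes and using $R\ge2$ gives
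$$
\Big(\frac m{4k}\Big)^{k/2}\le(1+8R)^{d+1}\le R^{10d}.
$$
Hence $k\ln(m/(4k))/\ln R\le20d$. Finally, $h=\ln(m/(4k))+\ln(4e)$ and $\ln(4e)\le4\ln R$. Therefore $D\le k+20d+4k\le25d$. ∎
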